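\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Fold-LISTA: Learned Solvers Beyond the Reach of Adaptive Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some sparse coding networks, such as LISTA, are trained for one dictionary. Others, such as Ada-LISTA, take the dictionary as an input, and experiments suggest that they lose little by doing so. We prove that they can lose almost everything, even for Gaussian dictionaries. Suppose that the coefficients are polynomially bounded integers, the redundancy is any constant, and the noise is polynomially small. Then almost every dictionary with $m$ atoms has a tied-weight LISTA of depth $O(\log m)$ that recovers every representation. In contrast, for sparse ternary representations, an unfolded solver not trained on the dictionary needs depth $\Omega(m/\log m)$ to improve on the zero estimate. More generally, depth $K$ and $B$ dictionary-specific bits must satisfy $(B+m)(K+1)=\Omega(m^2/\log m)$. These bounds are unconditional. Assuming the hardness of Learning With Errors, and when the cardinality exceeds the signal dimension, we separate LISTA from all polynomial-size adaptive solvers. This second separation holds for small perturbations of every base dictionary.
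\end{abstract}

\section{Introduction}

In sparse coding, one is given a dictionary $D\in\R^{n\times m}$, with $n\le m$, and a signal
\begin{equation}\label{eq:model}
y=Dx+e,\qquad \norm{x}_0\le s,
\end{equation}
and seeks the representation $x$. The LISTA network \citep{gregor} performs $K$ steps of
\begin{equation}\label{eq:lista}
z_{k+1}=\gS_\theta(W_1y+W_2z_k),\qquad z_0=0,
\end{equation}
where $\gS_\theta(u)_i=\operatorname{sign}(u_i)(|u_i|-\theta_i)_+$. Its parameters are fitted to a single dictionary. To avoid fitting them again whenever the dictionary changes, \citet{ada} proposed Ada-LISTA,
\begin{equation}\label{eq:ada}
x_{k+1}=\gS_{\theta_{k+1}}\big(x_k+\gamma_{k+1}D^T(W_2^Ty-W_1^TW_1Dx_k)\big),
\end{equation}
in which $D$ is an input and the parameters are shared among dictionaries.

\citet{ada} asked whether this sharing costs anything relative to a LISTA trained for each dictionary, and whether it can cope with entirely random dictionaries. They proved linear convergence under a coherence condition. In their experiments with noisy and random dictionaries, Ada-LISTA performed about as well as a LISTA trained on a fixed one. They proposed that learning needs only a fixed conditional law $p(y\mid D)$, and that $D$ itself need not be fixed. A related thesis underlies ALISTA \citep{alista}, which replaces the trained matrices by an analytic function of $D$.

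We show that neither principle holds in general. In the models below, $p(y\mid D)$ is fixed and known, and almost every dictionary has a small and accurate LISTA. Nevertheless, no adaptive solver comes close to it.

\paragraph{Main Contributions:}
We consider representations whose entries lie on a grid, which we scale to be $\Z$. Examples are ternary codes and Gaussian coefficients stored in fixed-point arithmetic. As in the theorems of \citet{ada}, the target is $x$ itself.
\begin{itemize}
\item For \emph{every} dictionary that separates the integer points of a polynomially larger ball, we construct a network of the form \eqref{eq:lista}, called Fold-LISTA, that recovers all integer representations in a given ball. For random or noisy dictionaries of any constant redundancy, it has $O(\log m)$ layers and tolerates inverse-polynomial noise. There is no restriction on the cardinality.
\item We prove an unconditional trade-off between depth and training for Gaussian dictionaries. The solver may multiply by $D$ and $D^T$, use any function of $DD^T$, and compute without limit between products. With no training on $D$, it needs $\Theta(m/\log m)$ products. With polylogarithmically many products, it needs $m^2$ trained bits up to logarithmic factors, which is what Fold-LISTA uses.
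\item Assuming Learning With Errors (LWE) is hard, we separate Fold-LISTA from \emph{all} polynomial-size solvers that take $(y,D)$ as input. This holds for polynomially small Gaussian perturbations of any base dictionary, even after unlimited training on that base dictionary. It follows that the weights of Fold-LISTA cannot be matched by efficient training.
\end{itemize}

Learned solvers are usually viewed as accelerated versions of algorithms that one could run without learning. Our results show that the weights of a LISTA can also hold information about the dictionary that no efficient algorithm can extract. The construction relies on ideas from lattice decoding, which we discuss with other earlier work in Section~\ref{sec:related}.

\section{Proposed Method}

Coherence-based guarantees for learned solvers ask for a matrix $W\in\R^{n\times m}$ such that $W^TD$ is entrywise close to the identity. Since $W^TD$ has rank at most $n$, the distance is at least of order $n^{-1/2}$ when $m\ge2n$. We ask instead that $W^TD$ be close to a multiple of the identity \emph{modulo integer matrices}. Rank is no obstacle to this. When $x$ is an integer vector, the integer part of $W^TD$ adds an integer vector to $W^Ty$, and a periodic function removes it.

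Let $\Lambda(t)=\frac2\pi\arcsin(\sin\frac{\pi t}{2})$. This triangle wave has period $4$, is $1$-Lipschitz, and equals $t$ on $[-1,1]$. The following network computes $R\,\Lambda(4W^Ty)$ by repeatedly folding an interval onto itself.

\begin{definition}[Fold-LISTA]\label{def:fold}
Given $W\in\R^{n\times m}$, a radius $R$ and a depth $K$, put $A=4\cdot3^{-K}W^T$. Fold-LISTA is the iteration \eqref{eq:lista} on states $z=(a,b,c)\in\R^{3m}$, with
\begin{equation}
W_1=\begin{pmatrix}3A\\3A\\A\end{pmatrix},\qquad
W_2=\begin{pmatrix}3I&-6I&-3I\\3I&-6I&-3I\\0&0&0\end{pmatrix},
\end{equation}
and thresholds $0$, $1$ and $0$ on the three blocks. Its output is $\hat x=R(a_K-2b_K)$.
\end{definition}

The weights are tied across layers, and only $W_1$ depends on the dictionary. Inference takes one matrix--vector product and $O(mK)$ further operations. The enlarged state is a convenience. With untied weights, the separations below also hold for a LISTA of width exactly $m$, with one scalar threshold, whose output is its last state (Appendix~\ref{ap:width}).

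\section{Fold-LISTA: Theoretical Study}

We write $\norm{\cdot}$ for the Euclidean and spectral norms. We first determine what a network built for one dictionary can do, and then bound what adaptive solvers can do.

\begin{definition}[Separation]
For $M\ge1$, the separation of $D$ at radius $M$ is
\[
\eta_M(D)=\min\{\norm{Dz}:\ z\in\Z^m,\ 0<\norm z\le M\}.
\]
\end{definition}

No decoder can recover all integer vectors of norm at most $M$ under noise of norm $\eta_M(D)/2$. The first theorem says that Fold-LISTA meets this limit, up to polynomial losses in the radius and the noise. It is proved in Appendix~\ref{ap:fold}.

\begin{theorem}[Fold-LISTA Recovery Guarantee]\label{th:fold}
Let $R\ge1$, $0<\epsilon\le1$ and $M=2mR^2/\epsilon$. Let $D$ be any dictionary with $\eta=\eta_M(D)>0$, and suppose that $3^K\ge4mR\norm D/\eta$. There is a matrix $W$ for which Fold-LISTA satisfies
\begin{equation}
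\norm{\hat x-x}_\infty\le\epsilon+\frac{2mR}{\eta}\norm e
\end{equation}
for all $x\in\Z^m$ with $\norm x\le R$ and all $e$ with $\norm e\le\eta$. Storing each entry of $W$ with $O(K+\log(1/\epsilon))$ bits adds at most $\epsilon$ to the error.
\end{theorem}

Random and noisy dictionaries are well separated, as shown in Appendix~\ref{ap:sep}. We scale the perturbation to have unit variance, so a small relative perturbation corresponds to a large base dictionary $D_0$.

\begin{theorem}[Separation of Random and Noisy Dictionaries]\label{th:sep}
Let $D=D_0+G$, where $D_0$ is arbitrary and $G$ has independent $\mathcal N(0,1)$ entries. For every $M\ge1$, with probability at least $1-2^{-m}$,
\[
\eta_M(D)\ge(6M)^{-m/n}.
\]
\end{theorem}

Thus, if $m/n$ is bounded and $R$, $1/\epsilon$ and $\norm{D_0}$ are polynomial in $m$, then $\eta\ge m^{-O(1)}$ and $O(\log m)$ layers suffice.

For the lower bound we use a model that includes adaptive solvers and partly trained ones.

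\begin{definition}[$(B,K)$-Solver]
In a $(B,K)$-solver, an arbitrary training procedure first maps $D$ to a string of $B$ bits. The inference procedure receives this string, the signal $y$ and the matrix $DD^T$. It requests at most $K$ products $Dv$ or $D^Tu$, with vectors chosen adaptively, and returns $\hat x$. Both procedures may be randomized and have unlimited computing power.
\end{definition}

Parameters that do not depend on $D$ are free. Hence Ada-LISTA with $K$ layers, trained on independent dictionaries, is a $(0,2K)$-solver. It remains one if we add momentum, arbitrary denoisers, or multiplication by $(DD^T+\lambda I)^{-1}$.

Let $\gX_s$ be the set of vectors in $\{0,\pm1\}^m$ with exactly $s$ nonzero entries, and let $H=s\log(m/s)$. Appendix~\ref{ap:trade} proves the following.

\begin{theorem}[Trade-off Between Depth and Training]\label{th:trade}
For every $\gamma\in(0,\frac12]$ there is $c>0$ with the following property. Let $D$ have independent $\mathcal N(0,1)$ entries, let $x$ be uniform on $\gX_s$, and let $e\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$, all independent. If
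\begin{equation}\label{eq:trade}
n+s\le cH\qquad\text{and}\qquad (B+H)(K+1)\log(m/\sigma)\le cH^2,
\end{equation}
then every $(B,K)$-solver satisfies
\[
\Prob\big(\norm{\hat x-x}^2\le(1-\gamma)\norm x^2\big)\le e^{-cH}.
\]
\end{theorem}

The first condition is optimal up to the constant. Once $n$ is a large multiple of $H$, iterative thresholding converges linearly without any training \citep{iht}.

Theorem~\ref{th:trade} leaves room for a solver that reads all of $D$, such as a hypernetwork that computes LISTA's weights from it. To exclude such solvers we use a standard assumption \citep{regev}.

\begin{assumption}[LWE]\label{as:lwe}
Fix any constant $c>0$, and put $\alpha=d^{-c}$ and $q=\lceil\sqrt d/\alpha\rceil$. Let $f,c_0,c_1,\dots$ be uniform in $\Z_q^d$ and let $g_j\sim\mathcal N(0,1)$, all independent. No circuits of size polynomial in $d$ distinguish polynomially many pairs $(c_j,\ \ip{f}{c_j}/q+\alpha g_j \bmod 1)$ from uniform pairs with non-negligible advantage.
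\end{assumption}

This holds if approximating the shortest independent vectors problem within polynomial factors is hard in the worst case for non-uniform quantum algorithms \citep{regev,prs}. Circuits receive real inputs rounded to polynomially many bits.

We apply the assumption to random supports with Gaussian coefficients, the model used in the experiments of \citet{ada}, with the coefficients stored to $O(\log m)$ bits. The next theorem, proved in Appendix~\ref{ap:lwe}, says that an efficient adaptive solver gains nothing from this finite precision.

\begin{theorem}[Hardness of Adapting to a Perturbation]\label{th:lwe}
Suppose Assumption~\ref{as:lwe} holds, and fix constants $a\ge1$, $b\ge2a+6$, $\nu>0$ and $\kappa>0$. Let $D=D_0+G$ as in Theorem~\ref{th:sep}, with any $D_0$ such that $\norm{D_0}\le m^a$, and let $n+m^\nu\le s\le m$. Let $x^\circ$ have a uniformly random support of size $s$ and independent $\mathcal N(0,\beta^2)$ entries on it, where $\beta=m^b$. Put $x=\lfloor x^\circ\rfloor$, and let $e\sim\mathcal N(0,\sigma^2I)$ with $\sigma=m^{-\kappa}$.

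Then every polynomial-size family of circuits $\hat x(y,D)$, which may depend arbitrarily on $D_0$, satisfies
\begin{equation}\label{eq:lwe}
\frac{\E\norm{\hat x-x}^2}{\beta^2s}\ \ge\ \frac{\E\norm{\E[x^\circ\mid D,Dx^\circ]-x^\circ}^2}{\beta^2s}-o(1)\ \ge\ 1-\frac ns-o(1).
\end{equation}
\end{theorem}

The exponent $b$ does not depend on $\kappa$. We may therefore fix the precision first, and then lower the noise until Theorem~\ref{th:fold} applies.

\section{Related Work}\label{sec:related}

The linear convergence theorems for LISTA, ALISTA and Ada-LISTA \citep{chen,alista,ada} rest on coherence, which limits $s$ to $O(\sqrt n)$ when $m\ge2n$. \citet{karan} show that unrolled networks can learn to match Bayes-optimal approximate message passing. In both cases, the network matches the accuracy of an efficient algorithm that takes $D$ as an input. Lattice reduction recovers integer vectors from far fewer measurements, but its guarantee requires exponentially small noise \citep{gz}. Theorems~\ref{th:fold} and~\ref{th:sep} need only polynomially small noise, at the price of dictionary-specific weights.

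Decoding with precomputed dual vectors is a classical idea for lattices \citep{babai,ar,llm}, and integer-forcing receivers similarly equalize a channel to an integer matrix \citep{zhan}. Building a triangle wave by composition is the device of \citet{telgarsky}. Theorem~\ref{th:fold} combines these ideas with a transference theorem of \citet{ban}. The use of shallow networks for lattice decryption to prove hardness of learning is due to \citet{ks}.

\citet{cmw} and \citet{mw} determine the best error of first-order methods that use a constant number of products and have no training on $D$. Theorem~\ref{th:trade} is less precise about constants, but allows nearly linearly many products, vanishing noise and trained parameters. \citet{bhsw} prove linear query bounds for ill-conditioned least squares. Conditioning plays no role here, because the solver is given $DD^T$. Our proof adapts the truncated likelihood ratios of \citet{sar}. It handles training by the known method of guessing the advice and solving many instances \citep{aaronson,cglq}.

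\citet{gvv} derive hardness of sparse regression from lattice problems, for ill-conditioned designs and for essentially isotropic designs with many solutions. \citet{vv} do so for the symmetric perceptron. Theorem~\ref{th:lwe} concerns a unique solution and a perturbation of an arbitrary dictionary. Its proof uses the subset-sum idea of \citet{regev}, and replaces a random matrix by LWE samples whose error is then drowned in noise, as in \citet{gkpv}. We know of no earlier separation between trained and adaptive sparse coding solvers on Gaussian dictionaries.

\section{Trained Versus Adaptive Solvers}

We now compare the two kinds of solver in two of the scenarios that \citet{ada} tested numerically.

\paragraph{Random Dictionaries.}
The first separation is unconditional, and allows any constant number of measurements per nonzero coefficient.

\begin{corollary}\label{co:random}
For every integer $C\ge1$ there are $\rho,\kappa>0$ such that the following holds in the model of Theorem~\ref{th:trade}, with $s=\lfloor\rho m\rfloor$, $n=Cs$ and $\sigma=m^{-\kappa}$.
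\begin{enumerate}
\item A Fold-LISTA built for $D$, with $O(\log m)$ layers and $O(m^2\log m)$ bits of weights, has $\norm{\hat x-x}_\infty\le1/m$ with probability $1-o(1)$.
\item A $(B,K)$-solver that has $\norm{\hat x-x}^2\le0.99\norm x^2$ with probability at least $0.01$ must satisfy $(B+m)(K+1)=\Omega(m^2/\log m)$.
\item Some $(0,O(m/\log m))$-solver recovers $x$ with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $c$ from Theorem~\ref{th:trade} with $\gamma=0.01$, and choose $\rho<1/C$ with $C+1\le c\log(1/\rho)$. Then $H=\Theta(m)$, which gives the second claim for every fixed $\kappa$.

For the first claim, apply Theorems~\ref{th:fold} and~\ref{th:sep} with $R=\sqrt s$ and $\epsilon=1/(3m)$. With probability $1-o(1)$ we have $\eta\ge m^{-O(1)}$, $\norm D\le3\sqrt m$ and $\norm e\le2\sigma\sqrt m$. It remains to take $\kappa\ge2$ large enough.

For the third claim, read $K=\lceil2m/\log m\rceil$ rows of $D$ and search $\gX_s$ for the best fit. With probability $1-o(1)$, the noise on these rows has norm at most $2\sigma\sqrt K$. By \eqref{eq:smallball} below, the image of a given wrong candidate is within $4\sigma\sqrt K$ of that of $x$ with probability at most $m^{-K}$. There are at most $3^m$ candidates.
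\end{proof}

Ada-LISTA therefore needs $\Omega(m/\log m)$ layers where $O(\log m)$ suffice for LISTA. Analytic weights do not close the gap. The ALISTA matrix has columns proportional to $(DD^T)^{-1}d_j$, where $d_j$ are the atoms. If its $m$ normalizing constants and its learned scalars are stored with $O(\log m)$ bits each, it needs $\Omega(m/\log^2m)$ layers.

\paragraph{Noisy Dictionaries.}
The second separation applies to all efficient solvers.

\begin{corollary}\label{co:noisy}
Fix $0<\delta<\rho\le1$, and let $n=\lfloor\delta m\rfloor$ and $s=\lfloor\rho m\rfloor$ in the model of Theorem~\ref{th:lwe}. For every sufficiently large constant $\kappa$:
\begin{enumerate}
\item A Fold-LISTA built for $D$, with $O(\log m)$ layers, has $\norm{\hat x-x}_\infty\le1/m$ with probability $1-o(1)$.
\item Under Assumption~\ref{as:lwe}, every polynomial-size solver with input $(y,D)$ has relative mean squared error at least $1-\delta/\rho-o(1)$. So does every network produced from $D$ by polynomial-time training.
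\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows as before, with $R=2\beta\sqrt s$ and $\norm D\le2m^a$. The second is Theorem~\ref{th:lwe}, because $\E\norm x^2=(1+o(1))\beta^2s$. A training procedure can generate its own examples from $D$, so training followed by inference is itself a polynomial-size solver.
\end{proof}

The ratio $\delta/\rho$ can be arbitrarily small, and $D_0=0$ gives entirely random dictionaries.

\section{Conclusions}

Sharing one solver among dictionaries can cost an exponential factor in depth and, under LWE, a superpolynomial factor in size. A fixed conditional law $p(y\mid D)$ therefore does not ensure that an adaptive solver can match one built for the dictionary.

The results have three limitations. The coefficients must lie on a grid. The noise must be polynomially small, with an exponent that grows with $m/n$. Finally, the separation from all efficient solvers needs $s>n$, while for $s<n$ we prove only the trade-off of Theorem~\ref{th:trade}. In particular, our results are consistent with the experiments of \citet{ada}, which use small cardinalities and Lasso targets. We leave open whether training on a Gaussian dictionary gives a comparable advantage for continuous coefficients.

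\appendix

\section{Proof of Theorem~\ref{th:fold}}\label{ap:fold}

We use the following theorem of \citet{ban}. If every nonzero vector of a rank-$m$ lattice has norm at least $1$, then every point in its span is within distance $m/2$ of the dual lattice.

\paragraph{The weights.}
Let $F=\left(\begin{smallmatrix}I/M\\ D/\eta\end{smallmatrix}\right)$. Every nonzero $z\in\Z^m$ has $\norm{Fz}\ge1$: the first block shows this if $\norm z>M$, and the second if $\norm z\le M$. The dual of $F\Z^m$ consists of the vectors $v$ in the range of $F$ with $F^Tv\in\Z^m$.

Let $\mathbf 1_j$ be the $j$th standard basis vector. Choose a point in the range of $F$ that $F^T$ maps to $\mathbf 1_j/(4R)$, and subtract the nearest dual vector. The result $(v_1,v_2)$ has norm at most $m/2$ and satisfies
\[
v_1/M+D^Tv_2/\eta\in\mathbf 1_j/(4R)+\Z^m.
\]
Take $w_j=v_2/\eta$ as the $j$th column of $W$. Then
\begin{equation}\label{eq:dual}
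D^Tw_j\in\frac{\mathbf 1_j}{4R}+r_j+\Z^m,\qquad \norm{r_j}\le\frac m{2M},\qquad\norm{w_j}\le\frac m{2\eta}.
\end{equation}

\paragraph{The iteration.}
Let $\phi(u)=3u-2\gS_1(3u)$. On $[-1,1]$ we have $\phi(u)=\Lambda(3u)$. Also $\Lambda(3\Lambda(t))=\Lambda(3t)$ for all $t$, because $\sin3t$ is a function of $\sin t$. Hence the $K$-fold composition of $\phi$ equals $\Lambda(3^Ku)$ on $[-1,1]$.

Put $u_k=Ay+a_k-2b_k-c_k$. Definition~\ref{def:fold} says that
\[
(a_{k+1},b_{k+1},c_{k+1})=(3u_k,\ \gS_1(3u_k),\ Ay).
\]
Thus $u_0=Ay$, and $u_k=a_k-2b_k=\phi(u_{k-1})$ for $k\ge1$. Since $\eta\le\norm{D\mathbf 1_1}\le\norm D$, we have $\norm y\le2R\norm D$. By \eqref{eq:dual} and the choice of $K$, it follows that $\norm{Ay}_\infty\le1$. Therefore $\hat x_j=R\,\Lambda(4w_j^Ty)$.

\paragraph{The error.}
As $x$ is an integer vector, \eqref{eq:dual} gives
\[
4w_j^Ty\equiv x_j/R+4r_j^Tx+4w_j^Te\pmod 4.
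\]
Since $|x_j|\le R$, the properties of $\Lambda$ yield
\[
|\hat x_j-x_j|\le4R\Big(\frac{mR}{2M}+\frac{m\norm e}{2\eta}\Big)=\epsilon+\frac{2mR}{\eta}\norm e.
\]
Finally, round the entries of $W$ toward zero to multiples of $\epsilon/(8R^2\sqrt n\norm D)$. This preserves the bound on $\norm{w_j}$ and changes $\hat x_j$ by at most $\epsilon$. Each entry then takes one of $O(m^{3/2}R^2\norm D/(\eta\epsilon))$ values. \qed

\section{Proof of Theorem~\ref{th:sep}}\label{ap:sep}

For a nonzero $z\in\Z^m$, the entries of $Dz$ are independent Gaussians of variance at least $1$. Their densities are bounded by $1/2$, so
\begin{equation}\label{eq:smallball}
\Prob(\norm{Dz}\le t)\le t^n.
\end{equation}
At most $(3M)^m$ integer vectors have norm at most $M$. Take $t=(6M)^{-m/n}$ and apply the union bound. \qed

\section{Proof of Theorem~\ref{th:trade}}\label{ap:trade}

The proof has three stages. We show that a fixed subspace of small dimension rarely captures much of $x$. We then extend this to a subspace found by adaptive queries. Finally, we account for training.

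Write $P_V$ for the orthogonal projection onto $V$. We identify $\R^n$ with the span of the first $n$ coordinates of $\R^m$, and write $\Pi$ for the projection onto it.

\begin{lemma}\label{le:fixed}
For every fixed subspace $V$ of dimension at most $J$,
\[
\Prob\big(\norm{P_Vx}^2\ge\gamma s/2\big)\le p_*:=5^J(3000/\gamma^2)^se^{-\gamma H/32}.
\]
\end{lemma}

\begin{proof}
The unit sphere of $V$ has a $\frac12$-net of size at most $5^J$. On the event in question, some $v$ in the net has $\ip vx\ge\sqrt{\gamma s/8}$.

Call $j$ heavy if $v_j^2\ge\gamma/(32s)$. There are at most $32s/\gamma$ heavy indices. The other indices contribute at most $\sqrt{\gamma s/32}$ to $\ip vx$, so the heavy ones contribute at least this much. By Cauchy--Schwarz, the support of $x$ contains $h=\lceil\gamma s/32\rceil$ heavy indices. There are at most $(1024e/\gamma^2)^h$ sets of $h$ heavy indices. Each lies in the support with probability at most $(s/m)^h\le e^{-\gamma H/32}$.
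\end{proof}

\paragraph{Queries to a random rotation.}
Let $Q$ be a Haar-distributed orthogonal $m\times m$ matrix. Suppose it is explored by right queries $v\mapsto Qv$ and left queries $u\mapsto Q^Tu$, chosen from earlier answers and independent randomness. The answers reveal the restriction of $Q$ to a subspace $V$, with image $U=QV$. By invariance of Haar measure, given the answers, $Q$ restricts to a uniformly random isometry from $V^\perp$ to $U^\perp$. We may assume that each query is a unit vector orthogonal to the current $V$ or $U$, respectively.

We also need a density bound. Let $\omega$ be uniform on the unit sphere of a space of dimension $N\le m$. Let $E$ be an $\ell$-dimensional subspace of that space, with $N-\ell-2\ge m/2$. The density of $\sqrt mP_E\omega$ at $\xi$ is
\begin{equation}\label{eq:sphere}
\frac{\Gamma(N/2)}{(\pi m)^{\ell/2}\,\Gamma((N-\ell)/2)}\Big(1-\frac{\norm\xi^2}m\Big)_+^{(N-\ell-2)/2}\ \le\ (2\pi)^{-\ell/2}e^{-\norm\xi^2/4},
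\end{equation}
because the ratio of the Gamma functions is at most $(N/2)^{\ell/2}$.

\begin{lemma}\label{le:one}
There is $c_1=c_1(\gamma)>0$ with the following property. Let $0<\tau\le1$ and $J\ge1$ satisfy $n+s+J\log(m/\tau)\le c_1H$. Let $Q$ be Haar, conditioned on any given restriction to a fixed subspace $V_0$. Let $x$ be uniform on $\gX_s$ and $g\sim\mathcal N(0,I_n)$, with $Q,x,g$ independent. Suppose an algorithm receives
\[
\tilde y=\sqrt{m/s}\,\Pi Qx+\tau g
\]
and makes queries, ending with a revealed subspace $V\supseteq V_0$ of dimension at most $J$. Then $\Prob(\norm{P_Vx}^2\ge\gamma s)\le e^{-c_1H}$.
\end{lemma}

\begin{proof}
We have $1/c_1\le H\le m$. For small $c_1$, therefore, $n+J+3\le m/2$, and \eqref{eq:sphere} applies wherever we use it. Let $V_k$ and $U_k$ be the subspaces after $k$ queries.

\emph{A reference experiment.} The space $E_0=\R^n\cap U_0^\perp$ has codimension at most $J$ in $\R^n$. Under the reference law $\Prob_0$, let $\tilde y$ be independent of $(Q,x)$ and centered Gaussian, with variance $1$ on $E_0$ and variance $m$ on its orthogonal complement in $\R^n$. The joint laws of $(Q,x,\tilde y)$ satisfy
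\begin{equation}\label{eq:ratio}
\frac{d\Prob}{d\Prob_0}\le m^{J/2}e^{\Psi}Z,
\end{equation}
where
\[
\Psi=\frac{\norm{P_{E_0}\tilde y}^2}2+\frac{\norm{\tilde y}^2}{2m},\qquad
Z=\tau^{-n}\exp\Big(-\frac{\norm{\tilde y-\sqrt{m/s}\,\Pi Qx}^2}{2\tau^2}\Big).
\]
Under the true law, $P_{U_0^\perp}Qx$ has norm at most $\sqrt s$ and a uniformly random direction $\omega_0$. Hence $\Psi\le m\norm{P_{E_0}\omega_0}^2+2\norm g^2+1$. By \eqref{eq:sphere}, $\E e^{\Psi/8}\le e^{1/8}2^n2^{n/2}\le e^{2n}$, so
\begin{equation}\label{eq:psi}
\Prob(\Psi>\lambda)\le e^{2n-\lambda/8}.
\end{equation}

\emph{The first successful query.} For $1\le k\le J$, let $\mathcal A_k$ be the event that a $k$th query is made and
\[
\norm{P_{V_{k-1}}x}^2<\gamma s\le\norm{P_{V_k}x}^2.
\]
Work under $\Prob_0$, and condition on $x$, $\tilde y$, the algorithm's randomness and the first $k-1$ answers. Denote this conditional expectation by $\E_0'$. The $k$th query is now fixed, and
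\[
P_{U_{k-1}^\perp}Qx=r\sqrt s\,\omega,
\]
where $r$ is fixed and $\omega$ is uniform on the unit sphere of $U_{k-1}^\perp$. The event $\mathcal A_k$ requires $r^2>1-\gamma\ge\frac12$, so we assume this.

Let $E=\R^n\cap U_{k-1}^\perp$ for a right query, and $E=\R^n\cap U_{k-1}^\perp\cap u^\perp$ for a left query $u$. Its dimension $n'$ is at least $n-J$. With $\xi=\sqrt mP_E\omega$, we have
\[
Z\le\tau^{-n}\exp\big(-\norm{P_E\tilde y-r\xi}^2/(2\tau^2)\big).
\]
Integrating against \eqref{eq:sphere} gives
\begin{equation}\label{eq:Z}
\E_0'Z\le\tau^{-n}(\tau/r)^{n'}\le\tau^{-J}2^{n/2}.
\end{equation}
For a left query, apply \eqref{eq:sphere} to the pair $(\xi,\sqrt m\ip u\omega)$. This gives
\begin{equation}\label{eq:Zleft}
\E_0'\big[Z\,\mathbf 1\{\ip u\omega^2\ge\gamma/2\}\big]
\le\tau^{-J}2^{n/2}\int_{t^2\ge\gamma m/2}\frac{e^{-t^2/4}}{\sqrt{2\pi}}\,dt
\le\tau^{-J}2^{n/2}\sqrt2\,e^{-\gamma m/8}.
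\end{equation}

Let $V'=V_k$ for a right query and $V'=V_{k-1}$ for a left query. A left query increases $\norm{P_Vx}^2$ by $\ip u{Qx}^2\le s\ip u\omega^2$. So on $\mathcal A_k$, either $\norm{P_{V'}x}^2\ge\gamma s/2$, or the query is a left query with $\ip u\omega^2\ge\gamma/2$. The first alternative is determined by the variables we conditioned on. Its $\Prob_0$-probability is at most $p_*$ by Lemma~\ref{le:fixed}, since $V'$ is independent of $x$ under $\Prob_0$. Equations \eqref{eq:Z} and \eqref{eq:Zleft} therefore give
\[
\E_0[Z\mathbf 1_{\mathcal A_k}]\le\tau^{-J}2^{n/2}\big(p_*+\sqrt2e^{-\gamma m/8}\big).
\]

\emph{Summation.} If $\norm{P_Vx}^2\ge\gamma s$, then either this already holds for $V_0$ or some $\mathcal A_k$ occurs. By \eqref{eq:ratio} and \eqref{eq:psi}, the probability is at most
\[
p_*+e^{2n-\lambda/8}+Je^\lambda m^{J/2}\tau^{-J}2^{n/2}\big(p_*+\sqrt2e^{-\gamma m/8}\big).
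\]
Take $\lambda=\gamma H/64$. The sum is at most $\exp(-\gamma H/512+O_\gamma(c_1H))$, which is at most $e^{-c_1H}$ for small $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trade}]
Condition on the randomness used in training. Write $D=\Sigma\Pi Q$, where $\Sigma=(DD^T)^{1/2}$ and $Q$ is Haar and independent of $\Sigma$. Except with probability $e^{-m/2}$, we have $\norm\Sigma\le3\sqrt m$. Fix such a $\Sigma$, and put $\tau=\sigma/(3\sqrt s)$.

The vector $\sqrt{s/m}\,\Sigma\tilde y$ equals $Dx$ plus Gaussian noise of covariance at most $\sigma^2I$. Adding independent noise thus simulates $y$ from $\tilde y$. Each product with $D$ or $D^T$ is simulated by one query to $Q$.

Say that the solver succeeds if $\norm{\hat x-x}^2\le(1-\gamma)s$. In that case every subspace $V$ containing $\hat x$ has $\norm{P_Vx}^2\ge\gamma s$, and one further right query puts $\hat x$ in the revealed subspace. Set
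\[
t=\Big\lfloor\frac{c_1H}{4(K+1)\log(m/\sigma)}\Big\rfloor,\qquad J=t(K+1).
\]
For small $c$, condition \eqref{eq:trade} gives $t\ge1$ and $B/t\le8cH/c_1$. It also forces $m\ge9$, so $\log(m/\tau)\le2\log(m/\sigma)$ and the hypothesis of Lemma~\ref{le:one} holds.

Fix a string of $B$ bits. Run inference with this string on $t$ independent representations $x^{(1)},\dots,x^{(t)}$, using the same $Q$ and fresh noise and randomness. The first $i$ rounds, including their outcomes, can be generated by $i(K+1)$ adaptive queries. Indeed, in round $j$ we query $Qx^{(j)}$, form the signal, and then answer the solver's queries.

Given this history, $Q$ is Haar conditioned on its restriction to a subspace of dimension at most $i(K+1)$. By Lemma~\ref{le:one}, round $i+1$ succeeds with conditional probability at most $e^{-c_1H}$. All $t$ rounds therefore succeed with probability at most $e^{-c_1Ht}$.

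Let $p(Q)$ be the probability of success given $Q$, when the solver uses the string produced by training. Jensen's inequality and a union bound over strings give
\[
(\E\,p(Q))^t\le\E\,p(Q)^t\le2^Be^{-c_1Ht}.
\]
Hence $\E\,p(Q)\le\exp(8cH/c_1-c_1H)$. Adding $e^{-m/2}$ and taking $c$ small enough proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{th:lwe}}\label{ap:lwe}

We use three facts about Gaussians in dimension at most $m$.
\begin{enumerate}
\item[(F1)] Shifting $\mathcal N(\mu,\lambda^2I)$ by $h$ changes it by at most $\norm h/\lambda$ in total variation.
\item[(F2)] Partition space into lattice cells of diameter $\Delta\le\lambda/m$. Replacing a sample of $\mathcal N(\mu,\lambda^2I)$ by a uniform point of its cell changes its law by $O(m\Delta/\lambda+e^{-m})$. Indeed, the log-density varies by at most $2m\Delta/\lambda$ on each cell that comes within $\lambda m$ of $\mu$, and the other cells have total mass $O(e^{-m})$.
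\item[(F3)] If $F$ is a fixed $n\times n$ matrix plus independent $\mathcal N(0,1)$ entries, then $\Prob(\norm{F^{-1}}\ge t)\le2.35\sqrt n/t$ \citep{sst}.
\end{enumerate}

Project the solver's output onto the ball of radius $2\beta\sqrt s$, and define its loss against a target $v$ as
\[
\min\{\norm{\hat x-v}^2/(\beta^2s),\ 16\}.
\]
Both $x$ and $x^\circ$ lie in that ball except with probability $e^{-\Omega(s)}$. It therefore suffices to bound the expected loss against $x$ from below. Moving the target by $o(\beta)$ changes the loss by $o(1)$.

\paragraph{Embedding LWE in the dictionary.}
Let $k=\lceil m^\nu\rceil$ and $d=\lceil\sqrt k\rceil$. Choose the constant in Assumption~\ref{as:lwe} so that $\alpha\le\sigma m^{-a-3}$. Consider two laws for $U=(u_0,\dots,u_k)\in[0,1)^{n\times(k+1)}$. The first is uniform. The second, which we call structured, is
\[
u_j=Yc_j/q+\alpha g_j\bmod1,
\]
with $Y\in\Z_q^{n\times d}$ and $c_j\in\Z_q^d$ uniform and $g_j\sim\mathcal N(0,I_n)$. Since $m$ is polynomial in $d$, a hybrid argument over the $n$ rows shows that circuits of size polynomial in $m$ cannot distinguish the two laws.

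Independently of $U$, sample $D$, $x^\circ$, $x$ and $e$ as in the theorem. Let $T$ be the support of $x^\circ$, let $T_1$ be its first $n$ elements, and let $D_1$ be the corresponding square submatrix of $D$. Let $d_1,\dots,d_k$ be the atoms indexed by the next $k$ elements of $T$. With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\norm D\le2m^a,\qquad\norm{D_1^{-1}}\le m,
\end{equation}
by (F3) and the usual bound on $\norm G$. As the loss is bounded, we may disregard the complementary event.

Put $L=\lceil m^{a+3}\rceil$, and form $D'$ from $D$ by replacing each $d_j$ with
\begin{equation}\label{eq:replace}
d_j'=D_1(p_j+u_j)/L,\qquad p_j=\lfloor LD_1^{-1}d_j\rfloor\in\Z^n.
\end{equation}
If $U$ is uniform, then $d_j'$ is uniform in the cell of the lattice $D_1\Z^n/L$ that contains $d_j$. These cells have diameter at most $2m^{-5/2}$. Applying (F2) to the $k\le m$ atoms, given $T$ and $D_1$, shows that $(T,D')$ is within $o(1)$ of $(T,D)$ in total variation.

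Consider four experiments. In each, the solver receives $(y,D')$ and the target is $x$.
\begin{center}
\begin{tabular}{cll}
Experiment & Law of $U$ & Signal $y$\\\hline
1 & uniform & $D'x+e$\\
2 & structured & $D'x+e$\\
3 & structured & $D'x+D_1u_0+e$\\
4 & uniform & $D'x+D_1u_0+e$
\end{tabular}
\end{center}
Experiment 1 is within $o(1)$ of the original problem. Given $U$, a polynomial-size circuit can run an experiment and accept with probability equal to the loss divided by $16$. Polynomially many bits of precision suffice, because each entry of the solver's input has a polynomially bounded density on \eqref{eq:good}. Hence the expected losses in Experiments 1 and 2 differ by $o(1)$, as do those in Experiments 3 and 4.

\paragraph{Experiments 2 and 3.}
As $I$ ranges over the subsets of $\{1,\dots,k\}$, the vectors $c_0-\sum_{j\in I}c_j$ are uniform and pairwise independent. By Chebyshev's inequality, one of them vanishes except with probability $q^d2^{-k}=o(1)$. For such an $I$,
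\[
u_0=\sum_{j\in I}u_j+p_0+\zeta,\qquad p_0\in\Z^n,\qquad\zeta=\alpha\Big(g_0-\sum_{j\in I}g_j\Big).
\]
With probability $1-o(1)$ we have $\norm\zeta\le\alpha m^2$, and hence $\norm{p_0}\le2m^2$. By \eqref{eq:replace}, $D_1u_j=Ld_j'-D_1p_j$. Therefore
\[
D_1u_0=D'z+D_1\zeta,
\]
where the integer vector $z$ equals $p_0-\sum_{j\in I}p_j$ on $T_1$, equals $L$ on the atoms indexed by $I$, and vanishes elsewhere. By \eqref{eq:good},
\[
\norm z=O(Lm^{a+2})=O(m^{2a+5})=o(\beta),\qquad\norm{D_1\zeta}=o(\sigma).
\]

The signal in Experiment 3 is thus $D'(x+z)+(e+D_1\zeta)$. Condition on everything except $e$ and the values of $x^\circ$ on $T$. Then $z$ and $\zeta$ are fixed, $z$ is supported in $T$, and $x+z=\lfloor x^\circ+z\rfloor$. By (F1), the pair $(x+z,\,e+D_1\zeta)$ is within $o(1)$ of $(x,e)$ in total variation. Changing the target from $x$ to $x+z$ costs $o(1)$. So the expected losses in Experiments 2 and 3 differ by $o(1)$.

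\paragraph{Experiment 4 and continuous coefficients.}
In Experiment 4, $u_0$ is uniform and independent of all other variables, and we may replace $D'$ by $D$. The signal is then $D(x+u_0)+e$, with $u_0$ placed on the coordinates $T_1$. Let $\tilde x$ agree with $x^\circ$ on $T_1$ and with $x$ elsewhere. By (F2), given $T$ and $D$, the law of $x+u_0$ is within $o(1)$ of that of $\tilde x$.

Next let $h=D_1^{-1}D(x^\circ-\tilde x)$, also placed on $T_1$. Then $D(\tilde x+h)=Dx^\circ$ and $\norm h\le2m^{a+3/2}=o(\beta)$. Moreover, $h$ does not depend on the values of $x^\circ$ on $T_1$. By (F1), given $T$ and $D$, the law of $\tilde x+h$ is within $o(1)$ of that of $\tilde x$.

Finally, $x+u_0$ is within distance $o(\beta)$ of $x$, and $\tilde x+h$ is within distance $o(\beta)$ of $x^\circ$. Up to $o(1)$, the expected loss in Experiment 4 is therefore the solver's expected loss on input $(Dx^\circ+e,D)$ against the target $x^\circ$.

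Removing the truncation at $16$ changes this expectation by $o(1)$. The resulting mean squared error is at least that of the posterior mean given $(D,Dx^\circ)$, which proves the first inequality in \eqref{eq:lwe}. For the second, reveal $T$ as well. The component of $x^\circ$ in the kernel of $D_T$ is then independent of the observation. It has variance $\beta^2$ in each of at least $s-n$ directions. \qed

\section{A Network of Width $m$}\label{ap:width}

We show that Corollaries~\ref{co:random} and~\ref{co:noisy} also hold for a LISTA with state in $\R^m$, untied matrices and one scalar threshold.

First allow thresholds that depend on the coordinate and the layer. With untied matrices, $Ay$ can be injected just once, so the block $c$ is unnecessary. Reserve the last $n$ coordinates for the block $b$. Decode the first $m-n$ coefficients in batches of at most $n$, each coefficient using its own coordinate as its entry of $a$. After a batch, one layer writes $R(a-2b)$ into these coordinates, and later layers copy them using threshold zero.

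Write $D=(D_1,D_2)$ with $D_2$ square, and let $\hat x_1$ be the decoded part. A last layer sets the remaining coefficients to $D_2^{-1}(y-D_1\hat x_1)$. By (F3), with probability $1-o(1)$ this amplifies errors by at most a polynomial factor. We absorb this factor by decreasing $\epsilon$, and then $\sigma$, polynomially. The total depth is $O(Km/n)=O(\log m)$.

Now replace every zero threshold by a small $\theta>0$. Each layer is Lipschitz, so the resulting change in the output tends to zero with $\theta$, uniformly in $y$. All but a constant number of layers have bounded Lipschitz constant in the state, and the others have a polynomial one. An inverse-polynomial $\theta$ therefore suffices. Finally, the identity $\gS_1(u)=\gS_\theta(\theta u)/\theta$ turns each threshold $1$ into $\theta$, after the adjacent weights are rescaled.

\end{document}
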